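# Minimax Limits on Extracting a Sparse Graph Laplacian from a Totally Positive Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph Laplacian $L$ can be learned by estimating a sparse precision matrix $\Omega$ with non-positive off-diagonal entries and then building $L$ from those entries. We determine how accurately any method can learn $L$ in this model. There are $n$ Gaussian samples, $p$ nodes and at most $s$ edges. The covariance eigenvalues lie in a fixed interval $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$, and neither hubs nor weak edges are excluded. We assume $n\gg(p+s)\ln p$, so that $\Omega$ is estimable with squared Frobenius error $O((p+s)\ln p/n)$. For $\sqrt{p\ln p}\ll s\ll p^{3/2}$, the minimax squared Frobenius error for $L$ is asymptotic to
$$c_*\,\beta_{\min}^{-2}\,\frac{s\sqrt{p\ln(p^{3/2}/s)}}{n},\qquad c_*=\max_{x>0}\frac{\sqrt2\,x}{\sqrt{e^x-1}}\approx1.138 .$$
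For all $s\gg\sqrt{p\ln p}$, we also find the minimax order when the estimated Laplacian must avoid false edges. When $s\asymp p$, a sample size $n\gg p\ln p$ suffices for consistent estimation of $\Omega$. Consistent estimation of $L$ is possible exactly when $n\gg p^{3/2}\sqrt{\ln p}$, and is possible without false edges exactly when $n\gg p^2/\ln p$.

## I. Introduction

Gaussian graphical models encode conditional dependence in the precision matrix $\Omega$. Under total positivity, the off-diagonal entries of $\Omega$ are non-positive [3], [4]. Such a matrix is a generalized Laplacian [2]. It equals $L+V$, where $L$ is the combinatorial Laplacian of a weighted graph and $V$ is diagonal. Tasks such as spectral clustering and graph filtering commonly use $L$.

Tugnait [1] proposed learning $L$ without prior knowledge of $V$. His method estimates $\Omega$ under the sign constraints with a log-sum penalty, discards the diagonal, and forms the Laplacian of the remaining weights. For nonsingular $\Omega$ with bounded spectrum, [1, Theorem 1] gives a local minimizer with Frobenius error $O_P(r_n)$, where $r_n^2=(p+s)\ln p/n\to0$. Under further rate conditions, [1, Theorem 2] states that this minimizer is sparsistent, meaning that it has no false edges with probability tending to one.

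Both theorems concern $\Omega$. The diagonal of $L$ consists of sums of edge weights, so many individually undetectable edges can contribute a large degree. We ask how much of the two guarantees can be carried over to $L$, by this method or any other.

### A. Our Contributions

We work with the model class of [1], assuming $r_n\to0$ and $s\gg\sqrt{p\ln p}$.

1. Theorem 1 gives the minimax risk for $L$, with its exact constant for $s\ll p^{3/2}$ and up to constants for larger $s$. For $s\asymp p$, this risk exceeds $r_n^2$ by a factor of order $\sqrt{p/\ln p}$.
2. Theorem 2 gives the minimax risk, up to constants, among Laplacian estimators that control the probability of a false edge. For $s\asymp p$, that requirement costs a further factor of order $\sqrt p/(\ln p)^{3/2}$. An estimator of optimal order must sometimes report polynomially many false edges.

The upper bounds are attained by explicit estimators. The lower bounds use graphs with hubs and weak edges, both of which [1] allows. We make no claim about bounded-degree classes, classes with a minimum edge weight, or singular $\Omega$.

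### B. Outline and Notation

Sec. II states the problem and discusses earlier work. Sec. III constructs the estimators, and Sec. IV states the theorems. The two appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The variable $Z$ is standard normal, with tail function $\bar\Phi$. Soft thresholding is $\eta_u(y)=\mathrm{sign}(y)(|y|-u)_+$, and clipping is $\chi_u(y)=y-\eta_u(y)$. The positive constants $c,C$ may change between occurrences. All limits are as $p\to\infty$, and inequalities are asserted for sufficiently large $p$.

## II. Problem Formulation and Related Work

### A. Generalized and Combinatorial Laplacians

We observe $n$ independent samples from $N(0,\Sigma)$, with sample covariance $\hat\Sigma$. Let $\Omega=\Sigma^{-1}$, and put $W_{ij}=-\Omega_{ij}$ for $i\ne j$ and $W_{ii}=0$. The edge set $\mathcal E$ consists of the unordered pairs with $W_{ij}\neq0$. Node $i$ has $d_i$ neighbors and weighted degree $D_i=\sum_jW_{ij}$. The target is
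$$L=\mathrm{diag}(D_1,\dots,D_p)-W .$$

Let $\mathcal M$ be the set of all $\Omega$ satisfying the following two conditions.

- **(A1)** $W_{ij}\ge0$ for all $i,j$, and $|\mathcal E|\le s$.
- **(A2)** The eigenvalues of $\Sigma$ lie in $[\beta_{\min},\beta_{\max}]$, where $0<\beta_{\min}<\beta_{\max}<\infty$ are fixed.

We consider the following asymptotic regime.

- **(A3)** $r_n^2=(p+s)\ln p/n\to0$, $\;s/\sqrt{p\ln p}\to\infty$, and $s\le\binom p2$.

Put $b=1/\beta_{\min}$. Since $W=\mathrm{diag}(\Omega)-\Omega$, we have $\|W\|\le b$. Hence
$$\|L\|_F^2=\|W\mathbf 1\|^2+\|W\|_F^2\le2b^2p. \tag{1}$$

The minimax risk is
$$R=\inf_{\hat L}\sup_{\Omega\in\mathcal M}E\|\hat L-L\|_F^2 .$$
Let $R_\alpha$ be the same quantity with the infimum restricted to Laplacian-valued estimators whose edge set $\hat{\mathcal E}$ satisfies
$$\sup_{\Omega\in\mathcal M}P(\hat{\mathcal E}\not\subseteq\mathcal E)\le\alpha.$$

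### B. Related Work and Comparisons

One line of work estimates $\Omega$ under total positivity. It includes the minimax rate in symmetrized Stein loss [5] and Frobenius bounds for reweighted estimators under a minimum weight condition [6]. These results do not address the separation of $L$ from $V$. A second line assumes $V=0$, and gives minimax bounds [7], consistency results [8] and Cramér–Rao bounds [9]. There the degrees are the diagonal entries of the precision matrix. We know of no earlier minimax result for $L$ with $V$ unknown.

The closest mathematical work concerns the sum of a $d$-sparse normal mean in dimension $p$ [10]. The minimax rate is $d^2\ln(1+p/d^2)$ [11], and the adaptive rate is $d^2\ln(1+p\ln p/d^2)$ [12]. Applying [12] to each row of an idealized white-noise matrix already suggests an upper bound of order $s\sqrt{p\ln p}/n$. Theorem 1 supplies the lower bound, the correct logarithm and the constant, in the graphical model itself. Collier and Dalalyan [13] study a vector of row sums when all rows share one sparse support. Here the supports differ, and the worst case allocates the edges unevenly among the rows.

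Leeb and Pötscher [14] showed that sparsistent estimators have unbounded scaled maximal risk. In our regime, $\Omega$ can be estimated sparsistently at rate $r_n$. The polynomial cost in Theorem 2 comes from the zero row sums of a Laplacian.

We borrow several tools:

- sparse mixture likelihood ratios [15];
- whitening a regression estimate by adding noise [16];
- Laplace transforms of one-sided signals [17];
- Bonferroni weights chosen on a separate sample [18];
- inverse-probability edge weights, as in graph sparsification [19].

## III. Estimators

Throughout, $t=\sqrt{\ln p}$. Let $x_*\approx1.594$ maximize $x^2/(e^x-1)$, and put
$$\mu=\sqrt{x_*},\qquad v=e^{x_*}-1,\qquad c_*=x_*\sqrt{2/v}.$$

### A. One Gaussian Vector per Node

Take a block of $N$ samples, where $cn\le N\le n$. Regress variable $i$ on the other variables, with design matrix $X$ and least squares estimate $\hat a$. Express the residual in an orthonormal basis of the residual space that depends only on $X$. Let $\mathbf e$ be its first $p-1$ coordinates, and let $\hat\sigma_i^2$ be the mean square of the others. Define
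$$\gamma=\frac{b}{(\sqrt N-\sqrt p-4\sqrt{\ln n})^{2}},\qquad \nu_i=\frac{\sqrt\gamma}{\hat\sigma_i},\qquad \zeta=6\sqrt{\frac{\ln n}{N}},$$
$$(Y_{ij})_{j\ne i}=\frac{\hat a+\big(\gamma I-(X^\top X)^{-1}\big)_+^{1/2}\mathbf e}{\hat\sigma_i\sqrt\gamma},$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. Lemma 1 shows that $Y_{ij}$ is approximately $W_{ij}/\nu_i$ plus white noise.

### B. Estimating the Degrees

Suppose $s=o(p^{3/2})$. Put
$$\ell=\ln(p^{3/2}/s)\to\infty,\qquad A=\sqrt{p\ell},\qquad K=2+Ee^{4|Z|}.$$
For a vector $Y$ and a scale $B$, define
$$\hat m_B(Y)=\max\Big\{0,\ \max_{u=0,\dots,\lceil(\ln p)/3\rceil}\Big[\sum_j\eta_u(Y_j)-KBe^{-u}\Big]\Big\}. \tag{2}$$
For nonnegative signals, each bracket is biased downward. This is why we can select the threshold by taking a maximum.

Fix a small $\varepsilon>0$. Let $g(y)=\exp(\mu\min(y,y_0)-\mu^2/2)$, where $y_0=y_0(\varepsilon)$ is chosen in Lemma 3. Put
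$$T=\sum_j[g(Y_j)-Eg(Z)],\qquad T_*=(1+\varepsilon)\sqrt{2v}\,A,$$
$$\tilde m(Y)=\begin{cases}\sum_jY_j,&T>T_*,\\ \hat m_A(Y),&T\le T_*.\end{cases} \tag{3}$$

The estimator $\tilde L$ is computed in three steps.

1. Compute $Y'_{ij}$ from the first $\lfloor\varepsilon n\rfloor$ samples, and let $J_0=\{i:\sum_j\chi_1(Y'_{ij})\ge\sqrt p\,\ell^{1/4}\}$. Set $J=J_0$ if $|J_0|\le p\ell^{-1/4}$, and $J=\emptyset$ otherwise.
2. Compute $Y_{ij}$ and $\nu_i$ from the remaining samples. Set $\tilde W_{ij}=\tilde W_{ji}=\nu_i\eta_{8t}(Y_{ij})$ for $i<j$, and
$$\tilde D_i=\nu_i\big[\hat m_{A\ell^{-1/8}}\big((Y_{ij})_{j\in J}\big)+\tilde m\big((Y_{ij})_{j\notin J}\big)\big].$$
3. Project $\mathrm{diag}(\tilde D_i)-\tilde W$, in Frobenius norm, onto the convex set of Laplacians satisfying (1).

Step 1 prevents an edge between two hubs from being charged twice in the risk. For $s\gtrsim p^{3/2}$, we instead use the whole sample, take $\tilde W_{ij}=\nu_iY_{ij}$ for $i<j$ and $\tilde D_i=\nu_i\sum_jY_{ij}$, and apply step 3.

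### C. Excluding False Edges

Compute $Y'_{ij}$ from one half of the sample and $Y_{ij}$ from the other. Put
$$\hat G_i=\sum_{j\ne i}\big[1-e^{-tY'_{ij}/20-t^2/800}\big],\qquad \tilde G_i=(\hat G_i-2p^{0.8})_+,$$
$$\alpha_i=\frac\alpha3\Big(\frac1p+\frac{\tilde G_i}{\sum_j\tilde G_j}\Big),\qquad \bar\Phi(\tau_i)=\frac{\alpha_i}p,$$
with $0/0=0$. Node $i$ *selects* the pair $\{i,j\}$ if $Y_{ij}>(1+\zeta)\tau_i$. Let $\mathcal C$ be the convex cone of Laplacians supported on the selected pairs. The estimator $\check L$ is the projection of $\tilde L$ onto $\mathcal C$.

## IV. Theoretical Analysis

***Theorem 1 (Minimax risk):*** Assume (A1)–(A3).

(a) If $s=o(p^{3/2})$, then $R=(1+o(1))\Psi$, where
$$\Psi=\frac{c_*}{\beta_{\min}^2}\,\frac{s\sqrt{p\ln(p^{3/2}/s)}}{n}.$$
Moreover, for every sequence of estimators and every fixed $\varepsilon>0$,
$$\sup_{\Omega\in\mathcal M}P\big(\|\hat L-L\|_F^2\ge(1-\varepsilon)\Psi\big)\to1 .$$

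(b) If $\liminf s/p^{3/2}>0$, then $R\asymp p^2/n$. •

***Theorem 2 (Cost of sparsistency):*** Assume (A1)–(A3), and put
$$\Psi_0=\frac{s\min(s,p)\,\big(1+|\ln(s/p)|\big)^2}{n\ln p}.$$

(a) For every fixed $\alpha\in(0,1/2]$, we have $R_\alpha\asymp\Psi_0$.

(b) Let $f\ge0$ be an integer with $f+1\le\min(s,p)/800$. Suppose that, for every $\Omega\in\mathcal M$, a Laplacian-valued estimator has at most $f$ false edges with probability at least $1/2$. Then
$$\sup_{\Omega\in\mathcal M}P\Big(\|\hat L-L\|_F^2\ge\frac{c\,\Psi_0}{f+1}\Big)\ge\frac13,$$
where $c$ depends only on $\beta_{\min}$ and $\beta_{\max}$. •

*Remark 1:* Theorem 1 gives $R/r_n^2\to\infty$ whenever $\sqrt{p\ln p}\ll s\ll p^2/\ln p$. In this range, no estimator attains for $L$ the rate that [1] gives for $\Omega$. For $s\asymp p$, the comparison is as follows.

| Target | Mean squared error | Uniformly consistent estimation |
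|---|---|---|
| $\Omega$, with or without sparsistency | $O(p\ln p/n)$ | if $n\gg p\ln p$ |
| $L$ | $\asymp p^{3/2}\sqrt{\ln p}/n$ | iff $n\gg p^{3/2}\sqrt{\ln p}$ |
| $L$, with false-edge probability at most $\alpha$ | $\asymp p^2/(n\ln p)$ | iff $n\gg p^2/\ln p$ |

The first row follows from Lemma 1, by using $1/\hat\sigma_i^2$ on the diagonal and $-\nu_i\eta_{8t}(Y_{ij})$ off it, and projecting each entry onto $[-b,b]$. The last threshold also applies to sparsistency, since $\alpha$ may be allowed to decrease slowly to zero. By Theorem 2(b), an estimator with the order of risk in the second row has, for some $\Omega$, more than $c\sqrt p/(\ln p)^{3/2}$ false edges with probability above $1/2$.

*Remark 2:* The gap in Theorem 1 arises because $V$ can vary between nodes. Suppose instead that $V=V_0I$ with $V_0>0$ unknown, as in the nonsingular experiments of [1]. Then $\mathbf 1^\top\Sigma\mathbf 1=p/V_0$, so $p/(\mathbf 1^\top\hat\Sigma\mathbf 1)$ estimates $V_0$ with mean squared error $O(1/n)$. Subtracting it from the diagonal of the estimate of $\Omega$ recovers $L$ at rate $r_n$.

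*Remark 3:* The estimator of [1] falls short of these limits. Take $\Omega$ proportional to $I-W$, where $W$ is a star with $p-1$ edges of weight $c\sqrt{\ln p/n}$. Suppose the lasso parameter and the slope of the log-sum penalty at zero both meet the lower bound in [1, Theorem 1]. For small $c$, [1, Lemma 1] shows that both exceed every off-diagonal $|\hat\Sigma_{ij}|$ with high probability. The matrix $\mathrm{diag}(1/\hat\Sigma_{ii})$ then satisfies the optimality conditions at each reweighting step. The extracted Laplacian is zero, and its squared error is of order $p^2\ln p/n$.

## V. Conclusions

We determined the minimax error for the Laplacian part of a sparse, well-conditioned, totally positive Gaussian model in the regime (A3). For $s\asymp p$, the Laplacian is polynomially harder to estimate than the precision matrix, and excluding false edges has a second polynomial cost. Recovering the rate of [1] for the Laplacian therefore requires further assumptions, for example on the degrees, the smallest weight or the diagonal term. The regime $n\lesssim(p+s)\ln p$ remains open.

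## Appendix A: Proof of Theorem 1

We use the following bound [20, Theorem II.13]. The smallest singular value of an $N\times q$ standard Gaussian matrix, $N\ge q$, is below $\sqrt N-\sqrt q-u$ with probability at most $e^{-u^2/2}$. Note also that (A3) implies $p\ln n/n\to0$, so $\zeta=o(p^{-1/2})$.

***Lemma 1:*** In Sec. III-A, let $\rho_i^2=1/(\Omega_{ii}\hat\sigma_i^2)$. Then $E(\rho_i^2-1)^2=O(1/n)$. There is an event $\mathcal F_i$, determined by $(X,\hat\sigma_i)$, with $P(\mathcal F_i^c)=O(n^{-8})$ and the following property. On $\mathcal F_i$, conditionally on $(X,\hat\sigma_i)$,
$$Y_{ij}=\theta_{ij}+\rho_iZ_{ij},\qquad \theta_{ij}=\rho_i^2W_{ij}/\nu_i,$$
where the $Z_{ij}$, $j\ne i$, are independent standard normal variables. Also on $\mathcal F_i$,
$$|\rho_i-1|\le\zeta,\qquad c/n\le\nu_i^2\le(1+o(1))b^2/N.$$
In particular, $\theta_{ij}\asymp\sqrt n\,W_{ij}$. •

*Proof.* The regression has coefficients $a_j=W_{ij}/\Omega_{ii}$ and noise variance $\sigma^2=1/\Omega_{ii}$. Given $X$, the quantities $\hat a$, $\mathbf e$ and $\hat\sigma_i$ are independent, with
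$$\hat a\sim N(a,\sigma^2(X^\top X)^{-1}),\qquad \mathbf e\sim N(0,\sigma^2I).$$
Also, $\rho_i^{-2}$ is a normalized chi-square variable with $N-2p+2$ degrees of freedom, which gives the moment bound.

Let $\mathcal F_i$ be the event that $(X^\top X)^{-1}\preceq\gamma I$ and $|\rho_i-1|\le\zeta$. Its probability bound follows from (A2), the singular value bound and chi-square tails. On $\mathcal F_i$, the numerator defining $Y$ is conditionally $N(a,\sigma^2\gamma I)$. Finally, $\nu_i^2=\rho_i^2\gamma\Omega_{ii}$. ∎

In the next two lemmas, $Y=\theta+\rho\mathbf Z\in\mathbb R^q$, where $\mathbf Z$ is standard Gaussian, $\theta\ge0$ and $|\rho-1|\le\zeta$. Let $d$ be the number of nonzero entries of $\theta$, and put
$$m=\sum_j\theta_j,\qquad m_u=\sum_j\min(\theta_j,u).$$
All bounds are uniform in $q$, $\theta$ and $\rho$.

***Lemma 2:*** Let $A\ell^{-1/8}\le B\le A$ and $q\le B^2/\ell$. Put $\Delta=0$ if $d=0$. Otherwise put $\Delta=\min_u(m_u+2KBe^{-u})$, where $u$ ranges as in (2). Then
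$$|\hat m_B-m|\le\Delta+\xi,\qquad E\xi^2=O(d\ln p+pe^{-2\ell}).$$
For $d\ge1$, we have $\Delta^2\le(\varphi(d/B)+o(1))\,dB$, where $\varphi$ is a fixed bounded function with $\varphi(y)\to0$ as $y\to0$. •

*Proof.* Let $S_u$ be the sum of $\eta_u(Y_j)$ over the coordinates with $\theta_j=0$. By symmetry, for $|\lambda|\le1$,
$$Ee^{\lambda\eta_u(\rho Z)}\le1+\lambda^2E[\cosh\eta_u(\rho Z)-1]\le1+(K-2)\lambda^2e^{-2u}.$$
Take $\lambda=e^u\ell/B$, which is at most one in our range of $u$. Then $Ee^{\pm\lambda S_u}\le e^{(K-2)\ell}$. Since $y_+^2\le\lambda^{-2}e^{\lambda y}$,
$$E(|S_u|-KBe^{-u})_+^2\le2pe^{-2u}e^{-2\ell}.$$
Thus $\xi_0=\max_u(|S_u|-KBe^{-u})_+$ satisfies $E\xi_0^2=O(pe^{-2\ell})$.

Next consider the sum of $\eta_u(Y_j)$ over the support of $\theta$. Its variance is at most $4d$. Its mean lies in $[m-m_u,m]$, because $0\le E\chi_u(\theta_j+\rho Z)\le\min(\theta_j,u)$. Let $\xi_1$ be its largest absolute deviation from its mean, over all $u$. Then $E\xi_1^2=O(d\ln p)$.

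With $\xi=\xi_0+\xi_1$, the bracket in (2) lies between $m-m_u-2KBe^{-u}-\xi$ and $m+\xi$. Together with $\hat m_B\ge0$, this proves the first claim.

If $d\ge B$, take $u=0$ to get $\Delta\le2KB$. If $1\le d<B$, take $u=\min\{\lceil\ln(B/d)\rceil,\lceil(\ln p)/3\rceil\}$. Since $m_u\le du$, this gives
$$\Delta\le d\ln(eB/d)+2Kd+2KBp^{-1/3}.$$
As $B^2p^{-2/3}=o(B)$, we may take $\varphi(y)=Cy\ln^2(e/y)$ for $y\le1$ and $\varphi(y)=C/y$ for $y>1$. ∎

***Lemma 3:*** For each fixed $\varepsilon\in(0,1/4)$, there is a $y_0$ such that, for $q\le p$,
$$E(\tilde m-m)^2\le(c_*+C\varepsilon)\,dA+o(pe^{-\ell}),$$
where $C$ is absolute. If $m_1=O(\sqrt p\,\ell^{1/3})$, the right side can be replaced by $o(dA)+o(pe^{-\ell})$. •

*Proof.* Choose, in this order,

- $\delta\in(0,1)$ such that $\varphi\le\varepsilon$ on $(0,\delta]$;
- an integer $u_0$ such that $2Ke^{-u_0}\le\varepsilon\sqrt\delta$;
- $y_0$ such that $P(Z<y_0-u_0-\mu)\ge1-\varepsilon$.

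The derivative of $z\mapsto Eg(z+Z)$ is $\mu e^{\mu z}P(Z<y_0-z-\mu)$. The function $g$ is bounded and Lipschitz, and $p\zeta=o(A)$. Hence, with $\bar\theta_j=\min(\theta_j,u_0)$,
$$ET\ge(1-\varepsilon)\sum_j(e^{\mu\bar\theta_j}-1)-o(A),\qquad \operatorname{Var}T=O(p). \tag{4}$$
Truncation does not increase variance, so also $\operatorname{Var}g(\rho Z)\le v+o(1)$.

*Contribution of $\{T>T_*\}$.* On this event the error is $\rho\sum_jZ_j$, a centered normal variable with variance at most $4p$. Choose $\delta'>0$ with $\delta'\sup g\le\varepsilon\sqrt{2v}/2$. If $d>\delta'A$, the contribution is at most $4p=o(dA)$.

If $d\le\delta'A$, then $T>T_*$ forces the centered sum of $g(Y_j)$ over the zero coordinates to exceed $(1+\varepsilon/3)\sqrt{2v}A$. Bernstein's inequality bounds the probability of this by $e^{-(1+\varepsilon/2)\ell}$. For any event of probability at most $z$, the second moment of a standard normal variable on that event is at most $Cz\ln(e/z)$. The contribution is therefore $O(p\ell e^{-(1+\varepsilon/2)\ell})=o(pe^{-\ell})$.

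*Contribution of $\{T\le T_*\}$.* By Lemma 2, this is at most
$$(1+\varepsilon)\Delta^2P(T\le T_*)+o(dA)+o(pe^{-\ell}).$$
If $d\le\delta A$, then $\Delta^2\le(\varepsilon+o(1))dA$. If $ET\ge T_*+\varepsilon A$, then $P(T\le T_*)=O(1/\ell)$ by (4), while $\Delta^2=O(dA)$.

In the remaining case, we use $y^2\le(x_*^2/v)(e^y-1)$ for $y\ge0$. Together with Cauchy–Schwarz and (4), this yields
$$m_{u_0}^2\le d\sum_j\bar\theta_j^2\le d\,\frac{x_*}{v}\,\frac{T_*+2\varepsilon A}{1-\varepsilon}\le(c_*+C\varepsilon)dA .$$
Since $d>\delta A$, we also have $2KAe^{-u_0}\le\varepsilon\sqrt{dA}$. Thus $\Delta^2\le(c_*+C\varepsilon)dA$, which proves the first claim.

If $m_1=O(\sqrt p\,\ell^{1/3})$, then $m_u\le um_1=o(A)$ for every fixed $u$, so $\Delta=o(A)$. This gives $\Delta^2=o(dA)$ when $d/A$ is bounded below. When $d/A\to0$, the same conclusion follows from the bound involving $\varphi$. ∎

### Upper bounds

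Suppose $s=o(p^{3/2})$. Call node $i$ *heavy* if
$$\sum_j\min(\sqrt nW_{ij},1)\ge\sqrt p\,\ell^{1/3}.$$
By Lemma 1, the statistic in step 1 has conditional variance at most $p$. Its conditional mean lies between $c\sum_j\min(\sqrt nW_{ij},1)$ and $d_i$.

By Chebyshev's inequality, a heavy node belongs to $J_0$ with probability $1-o(1)$. A node with $d_i\le\sqrt p$ belongs to $J_0$ with probability $O(\ell^{-1/2})$. At most $2s/\sqrt p=2pe^{-\ell}$ nodes have $d_i>\sqrt p$. Hence $E|J_0|=O(p\ell^{-1/2})$. By Markov's inequality, each heavy node belongs to $J$ with probability $1-o(1)$, uniformly.

Let $d_i'$ count the neighbors of $i$ outside $J$. An edge with one heavy endpoint contributes at most one to $\sum_{i\text{ heavy}}d_i'$. An edge with two heavy endpoints contributes $o(1)$ in expectation. Therefore
$$E\sum_{i\text{ heavy}}d_i'\le(1+o(1))s. \tag{5}$$

Now condition on the first block. Apply Lemma 2 to the coordinates in $J$, and Lemma 3 to the others. The mean squared error of the bracket defining $\tilde D_i$, as an estimate of $\sum_j\theta_{ij}$, is at most
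$$(c_*+C\varepsilon)A\,d_i'\,\mathbf 1_{\{i\text{ heavy}\}}+o(d_iA)+o(pe^{-\ell}).$$
We have $\nu_i\sum_j\theta_{ij}=\rho_i^2D_i$. By (1), $\sum_iE(\rho_i^2-1)^2D_i^2=O(p/n)=o(sA/n)$. Also $p^2e^{-\ell}=s\sqrt p=o(sA)$. Summing over $i$ and using (5) gives
$$\sum_iE\big[(\tilde D_i-D_i)^2\mathbf 1_{\mathcal F_i}\big]\le(c_*+C\varepsilon)\,b^2sA/n,$$
with $C$ absolute.

For the off-diagonal entries, $|\eta_{8t}(Y_{ij})-\theta_{ij}|\le8t+2|Z_{ij}|$ on an edge, and $E\eta_{8t}(\rho Z)^2=O(p^{-8})$ on a non-edge. Their total contribution is $O((s\ln p+p)/n)=o(sA/n)$.

The projection in step 3 does not increase the error, and it bounds the loss by $8b^2p$. So the event that some $\mathcal F_i$ fails contributes $O(p^2n^{-8})$. Letting $\varepsilon$ decrease slowly to zero proves $R\le(1+o(1))\Psi$.

For the unthresholded estimator, Lemma 1 gives mean squared error $O(1/n)$ per weight and $O(p/n)$ per degree. This proves the upper bound in (b).

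### Lower bounds

Fix $b'\in(1/\beta_{\max},b)$. If $W\ge0$ has at most $s$ edges and $\|W\|=o(1)$, then $b'(I-W)\in\mathcal M$. We rescale so that $b'=1$. At the end we multiply the loss by $b'^2$ and let $b'\uparrow b$. The likelihood of $W$ is proportional to
$$\det(I-W)^{n/2}\exp\Big(n\sum_{i<j}W_{ij}\hat\Sigma_{ij}\Big). \tag{6}$$

*Step 1: The prior.* Fix $\varepsilon\in(0,1/4)$. Split the nodes into $\mathcal P$, of size $\lceil\varepsilon p\rceil$, and $\mathcal Q$, of size $q=p-\lceil\varepsilon p\rceil$. Define $\pi,d,h,\kappa,w$ by
$$\frac{q\pi^2v}2=(1-\varepsilon)\ell,\quad d=q\pi,\quad h=\frac{(1-\varepsilon)s}d,\quad \kappa=\frac h{|\mathcal P|},\quad w=\frac\mu{\sqrt n}.$$
Then $d\asymp A$, $h\to\infty$ and $\kappa\asymp e^{-\ell}/\sqrt\ell$.

Make each node of $\mathcal P$ *active* independently with probability $\kappa$. Join each active node to each node of $\mathcal Q$ independently with probability $\pi$, using weight $w$. The number of edges has mean $(1-\varepsilon)s$ and variance at most $h(d^2+d)=o(s^2)$.

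Condition the prior on $|\mathcal E|\le s$. This changes it by $o(1)$ in total variation. Since $d=o(s)$, the same is true given that a specified node is active. On the support of the prior, $\|W\|_F^2\le2sw^2=o(1)$.

*Step 2: Posterior odds.* Fix $i\in\mathcal P$. Let $\mathbf w_i$ be its vector of weights, and let $W_{-i}$ be $W$ with node $i$ removed. The Neumann series of $(I-W_{-i})^{-1}$ has nonnegative terms, so
$$\frac{\det(I-W)}{\det(I-W_{-i})}=1-\mathbf w_i^\top(I-W_{-i})^{-1}\mathbf w_i\le e^{-\|\mathbf w_i\|^2}.$$
Condition on the data and on the activity and edges of all other nodes of $\mathcal P$. By (6), the odds that $i$ is active are at most
$$O_i=\frac\kappa{1-\kappa}\prod_{j\in\mathcal Q}\psi(y_j),\qquad y_j=\sqrt n\,\hat\Sigma_{ij},\qquad \psi(y)=1-\pi+\pi e^{\mu y-\mu^2/2}.$$
The restriction $|\mathcal E|\le s$ can only lower these odds. Since $O_i$ depends only on the data,
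$$P(i\text{ active}\mid\text{data})\le O_i. \tag{7}$$

*Step 3: Active nodes have small odds.* In this step we condition on $i$ being active, and regard $\mathbf w_i$ as a vector in $\mathbb R^{\mathcal Q}$. Let $M$ be the matrix of weights from $\mathcal P\setminus\{i\}$ to $\mathcal Q$, and put $\Gamma=(I-M^\top M)^{-1}$. Given $W$ and the samples of variable $i$,
$$y\sim N\big(\sqrt n\,\hat\Sigma_{ii}\Gamma\mathbf w_i,\ \hat\Sigma_{ii}\Gamma\big). \tag{8}$$

We compare (8) with $N(\sqrt n\,\mathbf w_i,I)$. First, $\Sigma_{ii}=(1-\mathbf w_i^\top\Gamma\mathbf w_i)^{-1}=1+O_P(d/n)$ and $d^2=o(n)$. So $\hat\Sigma_{ii}=1+O_P(n^{-1/2})$, and
$$\|\hat\Sigma_{ii}\Gamma-I\|_F=O_P\big(\sqrt{p/n}+s/n\big)=o_P(1).$$

Next, $O_P(\pi s)$ edges of other active nodes meet the neighborhood of $i$. Each other node accounts for at most $d_i=O_P(d)$ of them. Thus
$$\|M\mathbf w_i\|^2=O_P(w^4d\pi s)=O_P(\ell s/n^2).$$
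Since $\|M\|^2=O(s/n)$,
$$n\|(\Gamma-I)\mathbf w_i\|^2\le n\|\Gamma\|^2\|M\|^2\|M\mathbf w_i\|^2=O_P(\ell s^2/n^2)=o_P(1).$$
Also $n(\hat\Sigma_{ii}-1)^2\|\mathbf w_i\|^2=O_P(d/n)=o_P(1)$.

The Kullback–Leibler divergence of (8) from $N(\sqrt n\,\mathbf w_i,I)$ therefore tends to zero in probability. By Pinsker's inequality, the law of $y$ is within $o(1)$, in total variation, of $q$ independent draws from $(1-\pi)N(0,1)+\pi N(\mu,1)$.

This mixture has density $\psi$ with respect to $N(0,1)$. Taylor expansion shows that, under the mixture,
$$E\ln\psi=\pi^2v/2+O(\pi^3),\qquad E\ln^2\psi=O(\pi^2).$$
By Chebyshev's inequality, $\sum_j\ln\psi(y_j)\le(1-\varepsilon/2)\ell$ with probability tending to one. Consequently,
$$P(O_i>e^{-\varepsilon\ell/2}\mid i\text{ active})\to0. \tag{9}$$

*Step 4: The loss.* Given an estimator, let $\mathcal S_0=\{i\in\mathcal P:\hat L_{ii}\ge\varepsilon dw\}$. Put $\mathcal S=\mathcal S_0$ if $|\mathcal S_0|\le3h/\varepsilon^2$, and $\mathcal S=\emptyset$ otherwise. By (7) and (9), the expected number of active nodes in $\mathcal S$ is at most
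$$o(h)+e^{-\varepsilon\ell/2}E|\mathcal S|=o(h).$$
With probability tending to one, there are $(1+o(1))h$ active nodes, and all but $o(h)$ of them have $D_i\ge(1-\varepsilon)dw$.

If $|\mathcal S_0|>3h/\varepsilon^2$, then $\mathcal S_0$ contains at least $h/\varepsilon^2$ inactive nodes, and the loss is at least $hd^2w^2$. Otherwise all but $o(h)$ active nodes lie outside $\mathcal S_0$, and the loss is at least $(1-o(1))(1-2\varepsilon)^2hd^2w^2$. Finally,
$$hd^2w^2=\big((1-\varepsilon)^2+o(1)\big)\,c_*sA/n .$$
Since $\varepsilon$ and $b'$ are arbitrary, both lower bounds in (a) follow.

For (b), suppose that $\delta_p=nR/p^2\to0$ along a subsequence. Apply (a) with the smaller edge budget $s'=\lfloor p^{3/2}\max(\delta_p,p^{-1/2})\rfloor$. This gives $\delta_p>0$ and $\delta_p\ge c\,\delta_p\sqrt{\ln(p^{3/2}/s')}$. That is impossible, because the logarithm diverges. ∎

## Appendix B: Proof of Theorem 2

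Put $k=\min(s,p)$, $\bar s=\max(s,p)$ and $\Lambda=\ln(e\bar s/k)$. Then $\Psi_0=sk\Lambda^2/(nt^2)$ and $1\le\Lambda\le2t^2$.

### Lower bound

We prove (b). Taking $f=0$ then gives the lower bound in (a). We rescale as in Appendix A.

Split the nodes into $\mathcal P$, of size $h=\lceil s/p\rceil\le p/2$, and $\mathcal Q$, of size $q=p-h$. Note that $hk\le2s$. Include each pair between the two sets independently with probability
$$\pi=\frac s{4hq}\le\frac k{2p},$$
using weight $w=c_0\Lambda/(t\sqrt n)$, where $c_0\le1$ is chosen below. Condition on $|\mathcal E|\le s$. Then $\|W\|_F^2\le2sw^2=o(1)$, and $|\mathcal E|\ge s/8$ with probability tending to one.

Since $\Sigma=I+W+W\Sigma W$, for $i\in\mathcal P$ and $j\in\mathcal Q$ we have
$$\Sigma_{ij}\le w+2w^2\sqrt{kh}\le2w.$$
For Gaussian data with bounded variances, $\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le Ct/\sqrt n$ with probability tending to one [21, Lemma 1]. Hence, for an absolute constant $C_1\ge1$, the event
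$$\mathcal G=\Big\{\max_{i\in\mathcal P,\,j\in\mathcal Q}\sqrt n\,\hat\Sigma_{ij}\le C_1t\Big\}$$
has probability tending to one. Set $c_0=1/C_1$.

The function $\ln\det(I-W)=-\sum_{r\ge1}\mathrm{tr}(W^r)/r$ is nonincreasing in each weight. Condition on data in $\mathcal G$ and on the status of all pairs but one. By (6), the odds that the remaining pair is an edge are at most
$$2\pi e^{\Lambda}\le e\bar s/p\le eh .$$
So that pair is a non-edge with conditional probability at least $1/(4h)$.

Let $N_F$ be the number of false edges in $\hat{\mathcal E}$. Revealing the pairs of $\hat{\mathcal E}$ one at a time gives, on $\mathcal G$,
$$P(N_F\le f\mid\text{data})\le2^fE[2^{-N_F}\mid\text{data}]\le2^fe^{-|\hat{\mathcal E}|/(8h)}.$$
The right side is below $1/8$ when $|\hat{\mathcal E}|\ge N_0:=24h(f+1)$. By assumption, $P(N_F\le f)\ge1/2$. Therefore, with probability at least $3/8-o(1)$, both $|\hat{\mathcal E}|<N_0$ and $|\mathcal E|\ge s/8$. The restriction on $f$ gives $N_0\le s/16$, so on this event at least $s/16$ edges are missed.

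Consider the positions $(i,j)$ with $i\in\mathcal P$ and either $j=i$ or $\{i,j\}\in\hat{\mathcal E}$. There are at most $h+2N_0\le49h(f+1)$ of them. The entries of $\hat L$ at these positions sum to zero. The entries of $L$ sum to the total weight of the missed edges, which is at least $ws/16$. By Cauchy–Schwarz,
$$\|\hat L-L\|_F^2\ge\frac{(ws/16)^2}{49h(f+1)}\ge\frac{c\,w^2sk}{f+1}\ge\frac{c\,\Psi_0}{f+1}.$$
This proves (b).

### Upper bound

We analyze $\check L$. Constants may now depend on $\alpha$. By Lemma 1, the probability of a false selection is at most $2\alpha/3+O(pn^{-8})\le\alpha$. Projection onto a convex set is nonexpansive, so
$$\|\check L-L\|_F\le\|\tilde L-L\|_F+\mathrm{dist}(L,\mathcal C).$$

Passing to subsequences if necessary, the upper bounds of Appendix A give $E\|\tilde L-L\|_F^2=O(s\sqrt{p\ln p}/n)$. This is $O(\Psi_0)$. Indeed, if $s\le p^{0.9}$ then $k\ge\sqrt{p\ln p}$ and $\Lambda\ge t^2/10$, and otherwise $k\ge p^{0.9}$. It remains to construct a Laplacian in $\mathcal C$ with mean squared error $O(\Psi_0)$. This comparison Laplacian may depend on $\Omega$.

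*Step 1: The testing levels.* Put
$$\omega_{ij}=\sqrt nW_{ij},\qquad G_i=\sum_j\min(t\omega_{ij},1).$$
Then $G_i\le d_i\le k$ and $\sum_iG_i\le2s$. By Lemma 1, the conditional mean of $\hat G_i$ is
$$\sum_j(1-e^{-t\theta'_{ij}/20})+O(p\zeta t^2),$$
where the sum is of order $G_i$.

Since $\theta'_{ij}\ge0$ and $\rho_i'\le2$, each summand of $\hat G_i$ has twentieth moment $O(p^2)$. By the Marcinkiewicz–Zygmund inequality, the twentieth central moment of $\hat G_i$ is $O(p^{12})$. A deviation larger than $p^{0.8}$ therefore has probability $O(p^{-4})$.

So, outside an event of probability $O(p^{-3})$, we have $\tilde G_i\le CG_i$ for all $i$, and $\tilde G_i\ge cG_i$ whenever $G_i\ge p^{0.9}$. It follows that
$$\alpha_i\ge cG_i/\bar s\qquad\text{whenever }G_i\ge p^{0.9}. \tag{10}$$
Whether or not (10) holds, $t\le\tau_i\le3t$.

Condition on the first half of the sample, and on the variables $(X,\hat\sigma_i)$ for node $i$ in the second half. On $\mathcal F_i$, the selections made by node $i$ are independent. Since $\zeta t^2\to0$, there is a $c_1>0$ such that their probabilities satisfy
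$$\pi_{ij}\ge\bar\Phi(\tau_i-c_1\omega_{ij})\qquad\text{whenever }\omega_{ij}\ge1/t. \tag{11}$$

*Step 2: The comparison Laplacian.* Assign each edge to the endpoint with the larger $G_i$, called its *owner*, breaking ties by index. For nodes with $G_i>0$, let $\lambda_i=\ln(e\bar s/G_i)\ge1$. Call $i$ a *hub* if $G_i\ge\bar sp^{-0.1}$. Put $C_2=\max(1,8/c_1)$. An edge $\{i,j\}$ with owner $i$ is

- *strong* if $\omega_{ij}\ge6t/c_1$;
- *medium* if it is not strong, $i$ is a hub, and $\omega_{ij}\ge C_2\lambda_i/t$;
- *weak* otherwise.

A strong edge selected by its owner receives weight $W_{ij}$. A medium edge selected by its owner receives weight $W_{ij}/\pi_{ij}$. All other pairs receive weight zero. If (10) fails, we also give weight zero to the medium edges. The resulting Laplacian belongs to $\mathcal C$.

If some $\mathcal F_i$ fails in the second half, we use $\mathrm{dist}(L,\mathcal C)^2\le2b^2p$. This contributes $O(p^2n^{-8})$. In what follows, each owner's error is counted only on its event $\mathcal F_i$.

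*Step 3: Strong edges and failure of (10).* The Laplacian formed from any symmetric real weight matrix $W'$ has squared norm at most $p\|W'\|_F^2$. By (11), a strong edge is missed with probability at most $e^{-c_1^2\omega_{ij}^2/8}$. Strong edges therefore contribute $O(ps\,t^2p^{-4.5}/n)$.

When (10) fails, the other edges contribute $O(pst^2/n)$, and this has probability $O(p^{-3})$. Both terms are $o(\Psi_0)$.

*Step 4: Weak edges.* Every weak edge at a node $j$ satisfies $\omega_{ij}\le C\lambda_j/t$. If its owner is a hub, this holds because the owner's value of $\lambda$ is at most $\lambda_j$. Otherwise $j$ is not a hub either, so $\lambda_j\ge t^2/10$, and the bound holds because the edge is not strong.

Hence $\omega_{ij}\le C(\lambda_j/t)\min(t\omega_{ij},1)$. The weak edges at $j$ thus have total weight at most $CG_j\lambda_j/(t\sqrt n)$. For nonnegative weights, the squared norm of a Laplacian is at most twice the sum of its squared degrees. Weak edges therefore contribute at most
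$$\frac C{nt^2}\sum_jG_j^2\lambda_j^2\le\frac{Cs}{nt^2}\max_{0<y\le k}y\ln^2(e\bar s/y)\le C\Psi_0 .$$

*Step 5: Medium edges.* Assume (10). We claim that a medium edge with owner $i$ satisfies
$$\frac{\omega_{ij}^2}{\pi_{ij}}\le\frac{CpG_i}{\bar s\,t^2}. \tag{12}$$
If $c_1\omega_{ij}\ge\tau_i$, then $\pi_{ij}\ge1/2$ and the left side is $O(t^2)$. This proves (12) in that case, since $pG_i/\bar s\ge p^{0.9}$.

Otherwise we use $\bar\Phi(\tau-y)\ge\bar\Phi(\tau)e^{\tau y/2}$ for $0\le y\le\tau$, which follows by shifting the Gaussian density. Together with (11), it gives
$$\frac{\omega_{ij}^2}{\pi_{ij}}\le\frac p{\alpha_i}\,\omega_{ij}^2e^{-c_1t\omega_{ij}/2}\le\frac{Cp}{\alpha_it^2}\,e^{-c_1t\omega_{ij}/4}\le\frac{Cp}{\alpha_it^2}\,e^{-2\lambda_i}.$$
Now (10) yields (12).

Node $i$ owns at most $G_i$ medium edges, because each has $t\omega_{ij}\ge1$. Their weight errors are conditionally independent and centered, with variances at most $W_{ij}^2/\pi_{ij}$. The Laplacian of these errors therefore has mean squared norm at most
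$$\frac4n\sum_j\frac{\omega_{ij}^2}{\pi_{ij}}\le\frac{CpG_i^2}{\bar s\,nt^2},$$
where the sum is over the medium edges owned by $i$.

We combine the owners by Minkowski's inequality, which needs no independence between them. The medium edges contribute at most
$$\frac{Cp}{\bar s\,nt^2}\Big(\sum_iG_i\Big)^2\le\frac{Cs^2p}{\bar s\,nt^2}=\frac{Csk}{nt^2}\le C\Psi_0 .$$
Steps 3–5 give $E\,\mathrm{dist}(L,\mathcal C)^2=O(\Psi_0)$, which completes the proof. ∎
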